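# Global Inexact Newton Methods Can Need Exponentially Many Correct Digits

Claude

*Autonomous unpublished manuscript*

## Contents

- **0. Introduction**
- **1. Theoretical Background**
  - 1.1 Safe tolerances and loops
  - 1.2 Nonlinearities with valley-shaped slope
- **2. Derivation of the Lower Bound**
  - 2.1 Switched systems
  - 2.2 Cascades
  - 2.3 Closing the loop
- **References**

### Abstract

Error oriented global inexact Newton methods stop the inner iteration once a few leading binary digits of the Newton correction are correct. This paper asks how many digits guarantee convergence from every starting point. The error is measured in the Euclidean norm and may have any direction, and the damping may be as strong as desired. The problem treated is the five-point discretization, with $n$ unknowns, of a semilinear elliptic equation on a square with a nondecreasing nonlinearity. For the class of nonlinearities that are convex, concave, or first concave and then convex, the required number of digits has the exact order $\log n$. For every sufficiently fine grid, however, there are a smooth nondecreasing nonlinearity and a right-hand side for which $2^{n/3}$ correct digits do not suffice.

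## 0. Introduction

An inexact Newton method must decide when to stop its inner linear iteration. It can monitor either the residual of the linear system or the error of the computed correction. Near a regular solution both choices work with any relative tolerance below one, as shown by DEMBO/EISENSTAT/STEIHAUG [3] for the residual and by YPMA [11] for the error. A local analysis of the error criterion in finite precision is given by KJELGAARD MIKKELSEN/LÓPEZ-VILLELLAS/GARCÍA-RISUEÑO [6].

For the residual criterion the local result extends to damped iterations far from the solution; see EISENSTAT/WALKER [5] and POTSCHKA [10]. A damped method based on the error criterion was proposed by DEUFLHARD [4] for discretized partial differential equations and implemented by NOWAK/WEIMANN [8]. In the damped phase it asks for about *three correct binary digits* of the correction [4, (2.23)]. The global convergence theorem in [4], however, assumes a bound on a residual. The error criterion implies such a bound if the tolerance is below the reciprocal of a condition number, which deteriorates as the nonlinearity becomes steep. This leaves open how many digits are really needed.

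The present paper studies that question for the five-point discretization, on an $N\times N$ grid, of a semilinear equation with a nondecreasing nonlinearity. The inner errors are arbitrary, subject to a relative bound in the Euclidean norm. With $n=N^2$, the results are as follows.

- a) Suppose that the nonlinearity is convex, concave, or first concave and then convex, as are $e^u$, $\sinh u$ and $u^3$. Then $3\log_2(N+1)$ digits suffice under sufficiently strong damping, however steep the nonlinearity is. For $e^u$ and a suitable right-hand side, $\frac12\log_2N-O(1)$ digits are necessary (Theorem 3).
- b) For every large $N$ there are a smooth nondecreasing nonlinearity and a right-hand side for which $2^{n/3}$ digits do not suffice, however strong the damping is (Theorem 7). The failure can also occur with the theoretical damping factors of [4], every step passing the natural monotonicity test (Corollary 8).

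ASCHER/OSBORNE [1] showed that exact Newton steps can cycle while passing that test. The failure in b) has a different cause, since exact Newton steps with sufficiently strong damping converge for all problems considered here. For convex nonlinearities, global convergence of the exact method is classical; see ORTEGA/RHEINBOLDT [9, Section 13.3]. That argument uses the signs of the corrections, which normwise errors do not preserve.

Section 1 gives one criterion for convergence and one for failure, and derives a) from them. Section 2 contains the construction behind b).

## 1. Theoretical Background

Let $\Omega\subset\mathbb Z^2$ be a square of $n=N^2$ nodes. Put $P_{ij}=\frac14$ if $i,j\in\Omega$ are neighbors, and $P_{ij}=0$ otherwise. The system to be solved is

$$F(x):=Ax+\varphi(x)-b=0,\qquad A:=I-P, \tag{1.1}$$

where $\varphi\in C^1(\mathbb R)$ is nondecreasing and acts componentwise. The mapping $F$ is strongly monotone. Hence it has exactly one zero $x^*$, and the Newton correction $v(x):=-F'(x)^{-1}F(x)$ is defined everywhere.

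Throughout, $\|\cdot\|$ is the Euclidean norm, $\hat u:=u/\|u\|$, and $e_j$ is the unit vector of node $j$. Absolute values and positive parts of vectors are taken componentwise. It will be used twice that, for $0<\vartheta<\pi$, the grid functions $(i,j)\mapsto e^{\pm\kappa i}\cos(\vartheta j+\mathrm{const})$ are discrete harmonic if

$$\sinh(\kappa/2)=\sin(\vartheta/2),\qquad\text{in which case }0<\kappa\le\vartheta . \tag{1.2}$$

### 1.1 Safe tolerances and loops

The damped inexact Newton iteration with tolerance $\delta\in[0,1)$ reads

$$\begin{aligned}\text{a)}\quad&x^{k+1}=x^k+\lambda_ks^k,\qquad 0<\lambda_k\le1,\\ \text{b)}\quad&\|s^k-v(x^k)\|\le\delta\,\|v(x^k)\| .\end{aligned} \tag{1.3}$$

The number of correct binary digits is $\log_2(1/\delta)$. The tolerance $\delta$ is called *safe* for $F$ if for each $x^0$ there is a $\bar\lambda>0$ such that every iteration (1.3) with $\lambda_k\le\bar\lambda$ and $\sum\lambda_k=\infty$ converges to $x^*$. The bound $\bar\lambda$ may depend on $F$ and $x^0$ in any way.

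**Lemma 1** *Let $W=\max_\sigma W_\sigma$ be the maximum of finitely many $C^1$ functions, and let the sets $\{W\le\mathrm{const}\}$ be bounded. Assume that $W_\sigma'(x)s<0$ whenever $x\ne x^*$, $W_\sigma(x)=W(x)$ and $\|s-v(x)\|\le\delta\|v(x)\|$. Then $\delta$ is safe.*

**Proof.** Since $v(x)=x^*-x+o(\|x-x^*\|)$, there is an open ball $U$ about $x^*$ in which every step (1.3) reduces the distance to $x^*$ at least by the factor $1-\lambda_k(1-\delta)/2$. So it suffices that the iteration enters $U$.

There is a $\bar\lambda>0$ such that
$$W(x+\lambda s)\le W(x)-\bar\lambda\lambda$$
for all $\lambda\le\bar\lambda$, all $x$ in the compact set $\{W\le W(x^0)\}\setminus U$, and all admissible $s$. Otherwise there would be violating triples $(x_m,s_m,\lambda_m)\to(x,s,0)$ for $\bar\lambda=1/m$, with one index $\sigma$ attaining the maximum at all points $x_m+\lambda_ms_m$. Then $W_\sigma(x)=W(x)$, and $W_\sigma(x_m)\le W(x_m)$ gives $W'_\sigma(x)s\ge0$, a contradiction. As $\sum\lambda_k=\infty$, the iteration must enter $U$. ■

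In particular, the choice $W=\|F\|^2$ shows that $\delta=0$ is always safe.

A *$\delta$-arc* is a regular $C^1$ curve on a compact interval along which $v\neq0$ and the unit tangent $u$ satisfies $\|u-\hat v\|<\delta$. A *$\delta$-loop* is a closed chain of finitely many $\delta$-arcs. By compactness, every sufficiently fine inscribed polygon that retains the corners is again a $\delta$-loop.

**Lemma 2** *Let $F$ have a $\delta$-loop. Then there are a point $x^0$, a number $\rho>0$, a compact set $K\not\ni x^*$ and a rule for choosing $s^k$ with (1.3.b) and $\|s^k\|=\|v(x^k)\|$, such that the iterates stay in $K$ for all damping factors with $\lambda_k\|s^k\|\le\rho$. In particular, $\delta$ is not safe.*

**Proof.** Take the loop to be a polygon with cyclically numbered vertices $p_l$. Choose $\rho$ below half of each edge length, and so small that all segments from the closed $\rho$-ball about $p_l$ to $p_{l+1}$ are $\delta$-arcs. Let $K$ be their union. Start at a vertex and let $s^k$ point to the next vertex. As soon as an iterate is within distance $\rho$ of that vertex, aim at the following one. No step overshoots its target, so the iterates remain on the segments. ■

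### 1.2 Nonlinearities with valley-shaped slope

The slope $\varphi'$ is called *valley-shaped* if it is nonincreasing to the left and nondecreasing to the right of some $\xi_0\in[-\infty,\infty]$.

**Theorem 3** *Consider the system (1.1) with nondecreasing $\varphi\in C^1(\mathbb R)$.*

- *a) If $\varphi'$ is valley-shaped, then every $\delta\le(N+1)^{-3}$ is safe, for every $b$.*
- *b) There is an absolute constant $C\ge1$ such that, for $\varphi=\exp$ and every $N>C^2$, the tolerance $C/\sqrt N$ is not safe for a suitable $b$.*

**Proof.** a) Put $c:=A^{-1}\mathbf 1$. Comparison with the grid function $2i(N+1-i)$, where $i=1,\dots,N$ numbers the columns, gives $1\le c_j\le(N+1)^2/2$. Define
$$\psi:=(\mathrm{id}+\varphi)^{-1},\qquad z:=Px+b,\qquad r:=x-\psi(z).$$
Then $0<\psi'\le1$. Since $x=\psi(z+F(x))$, the components $r_i$ and $F_i$ have the same sign. Moreover, $x^*=\psi(Px^*+b)$ yields

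$$A|x-x^*|\le|r|,\qquad A(x-x^*)^+\le r^+ . \tag{1.4}$$

First let $\xi_0$ be finite. Then $\psi'$ is nondecreasing to the left and nonincreasing to the right of $\zeta_0:=\xi_0+\varphi(\xi_0)$. The function $\chi(\zeta):=\zeta-\psi(\zeta)-\varphi(\xi_0)$ is nondecreasing and vanishes at $\zeta_0$. Set

$$W:=c^T\big(|r|+|\chi(z)|\big)=\max_{\sigma,\tau\in\{\pm1\}^n}W_{\sigma\tau},\qquad W_{\sigma\tau}:=\sum_ic_i\big(\sigma_ir_i+\tau_i\chi(z_i)\big). \tag{1.5}$$

By (1.4), $W\ge\|x-x^*\|_1$.

If $\xi_0=-\infty$, take $\zeta_0:=-\infty$ and $\chi(\zeta):=\zeta-\psi(\zeta)$, and let $W$ be the maximum of $W_{\sigma\tau}$ over $\sigma$ with all $\tau_i=1$. Then $W=2c^Tr^+-\mathbf 1^Tx+c^Tb$, so that (1.4) gives $W\ge\|x-x^*\|_1+\mathrm{const}$. The case $\xi_0=+\infty$ reduces to this one by $x\mapsto-x$.

Let $(\sigma,\tau)$ attain the maximum at $x\ne x^*$. Fix $i$ and write
$$\bar v:=Pv,\qquad \alpha:=\psi'(z_i+F_i),\qquad \beta:=\psi'(z_i).$$
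The Newton equation says $v_i=\alpha(\bar v_i-F_i)$. Since $\sigma_iF_i\ge0$, it follows that $(\sigma_iv_i)^+\le\alpha(\sigma_i\bar v_i)^+$.

If $\tau_i=\sigma_i$, then $\alpha\le\beta$. Indeed, either $z_i$ lies between $\zeta_0$ and $z_i+F_i$, or $\chi$ vanishes on the interval between $z_i\neq\zeta_0$ and $\zeta_0$, so that $\beta=1$.

These two facts imply

$$\sigma_i(v_i-\beta\bar v_i)+\tau_i(1-\beta)\bar v_i+|v_i|\le|\bar v_i| . \tag{1.6}$$

For $\tau_i=-\sigma_i$ the left side equals $2(\sigma_iv_i)^+-\sigma_i\bar v_i$, which is at most $|\bar v_i|$. For $\tau_i=\sigma_i$ it equals $2(\sigma_iv_i)^++(1-2\beta)\sigma_i\bar v_i$, which is at most $\beta|\bar v_i|+(1-\beta)\sigma_i\bar v_i\le|\bar v_i|$.

Multiplying (1.6) by $c_i$ and summing, one obtains
$$W_{\sigma\tau}'(x)v\le c^T(P-I)|v|=-\|v\|_1\le-\|v\| .$$
On the other hand, $|\partial_jW_{\sigma\tau}|\le c_j+(Pc)_j=2c_j-1$, so the gradient of $W_{\sigma\tau}$ has norm less than $(N+1)^3$. Hence Lemma 1 applies.

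b) Number the columns $i$ and the rows $j$ from $1$ to $N$. For $l=1,2$ let $\vartheta_l:=l\pi/(N+1)$, take $\kappa_l$ from (1.2), and put
$$U^l(i,j):=\sqrt{\frac2{N+1}}\;\frac{\sinh((N+1-i)\kappa_l)}{\sinh(N\kappa_l)}\,\sin(j\vartheta_l),\qquad U(t):=U^1\cos t+U^2\sin t .$$
Split each vector as $x=x_Z+x_Y$, where $Z$ is the first column and $Y:=\Omega\setminus Z$. Then $(AU^l)_Y=0$, and $U^1_Z,U^2_Z$ are orthonormal.

Since $N\kappa_l\le2\pi$, the quotient above is at least $\frac{N+1-i}N\cdot\frac{2\pi}{\sinh2\pi}$. The two modes are orthogonal in each column. Therefore $\|\dot U_Y\|\ge c_0\sqrt N$ with an absolute constant $c_0>0$.

Let $\bar x$ equal $R^2$ on $Z$ and $-R^2$ on $Y$, let $b:=A\bar x$, and consider the closed curve
$$x(t):=\bar x+R\,(U+\dot U_Z).$$
As $R\to\infty$, the exponential terms on $Y$ disappear, and $F_Y/R\to-(A\dot U_Y)_Y$. Divide the Newton equations on $Z$ by $Re^{x_i}$ and those on $Y$ by $R$. The limit system is nonsingular and gives $v/R\to\dot U_Y$, uniformly in $t$.

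The tangent is $\dot x/R=\dot U_Y+(\dot U-U)_Z$. Its second term is orthogonal to the first and has norm $\sqrt2$. So for large $R$ the curve is a $\delta$-loop with $\delta=2/(c_0\sqrt N)$, and Lemma 2 applies. ■

**Remark.** For weak coupling no assumption on the shape of $\varphi'$ is needed. Let $P$ be replaced by $qP$ with $0\le q<\frac12$, and take $W=\|r\|_1$. In place of (1.6) one has $\sigma_i(v_i-\beta\bar v_i)+|v_i|\le2|\bar v_i|$. Hence every $\delta<(1-2q)/((1+q)N)$ is safe for every nondecreasing $\varphi$. Large or oscillating slopes alone therefore do not explain the result of the next section.

## 2. Derivation of the Lower Bound

The construction has three parts. First, a narrow peak of $\varphi'$ can hold one unknown fixed while the others move. This allows Newton corrections of subsystems to be followed in any order (Section 2.1). Second, a suitable order turns a short movement of one unknown into a path of doubly exponential length (Section 2.2). Third, very small relative errors along so long a path suffice to restore the initial state (Section 2.3).

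### 2.1 Switched systems

For the time being, let $b=0$ and let each node $j$ have its own nondecreasing function $\varphi_j$. In a *switched system* each node is of one of two types.

- At a *regular* node, $\varphi_j\in C^\infty$.
- At a *switchable* node, $\varphi_j$ is a step function with finitely many jumps. At a jump it takes all values between its one-sided limits.

Let $D(x)$ be diagonal, with entries $\varphi_j'(x_j)$ at regular nodes and $0$ at switchable nodes. A *mode* is a set $J\subset\Omega$ containing all regular nodes. Define $v^J(x,y)$ to vanish outside $J$ and to solve

$$(A+D(x))_{JJ}\,v^J_J=-y_J . \tag{2.1}$$

A *$\delta$-arc in mode $J$* is a regular $C^1$ curve on a compact interval on which the coordinates outside $J$ are constant and whose unit tangent $u$ satisfies

$$v^J(x,y)\ne0,\qquad\|u-\hat v^J(x,y)\|<\delta\qquad\text{for all }y\in Ax+(\varphi_j(x_j))_j . \tag{2.2}$$

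The arcs of a $\delta$-loop may have different modes. If all nodes are regular, this is the notion of Section 1.1.

The triples $(x,y,u)$ belonging to an arc form a compact set, and (2.2) is an open condition on them. Thus (2.2) survives passage to a fine inscribed polygon, small changes of the arc that keep the coordinates outside $J$ constant, and small changes of the graphs of the step functions. This will be referred to as *stability*.

**Lemma 4** *Let a switched system with at least one switchable node have a $\delta$-loop, where $3\delta\sqrt n\le1$. Then some switched system with one switchable node fewer has a $5\delta$-loop.*

**Proof.** Fix a switchable node $j$, and take the loop to be a polygon. If $x_j$ is constant on an edge whose mode contains $j$, bend that edge slightly at its midpoint in the direction $e_j$.

Let $\Xi$ consist of the jump points of $\varphi_j$ and the values of $x_j$ at the vertices. Subdivide the edges whose mode contains $j$ so that on each of them $x_j$ runs from a point of $\Xi$ to an adjacent one. Then shift the jumps of the other step functions slightly, so that these functions are locally constant at all vertices. By stability one still has a $\delta$-loop.

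Add to $\varphi_j$ a jump of height $\sqrt\eta$ at each point of $\Xi$, and convolve with a standard mollifier supported in $[-\eta,\eta]$. The resulting function $\tilde\varphi_j$ is smooth and nondecreasing. Its slope vanishes at distance at least $\eta$ from $\Xi$. As $\eta\to0$, its slope on $\Xi$ tends to infinity and its graph approaches that of $\varphi_j$. Make $j$ regular with this function, and add $j$ to all modes. For small $\eta$, each edge will now be replaced by a chain of $5\delta$-arcs with the same end points.

*Edges with $j\notin J$.* Here $x_j\in\Xi$. The $j$-th diagonal entry in (2.1) tends to infinity while $y_j$ stays bounded. So the new correction in mode $J\cup\{j\}$ tends uniformly to $v^J$, and the edge can be kept.

*Edges with $j\in J$.* Let $u$ be the direction of the edge and $\sigma:=\operatorname{sgn}u_j\ne0$. For $x$ near the edge and a residual $y$ of the new system, let $v$ be the new correction. Let $v^0$ be the solution of (2.1) with the same $y$ but with $D_{jj}=0$. By stability $\|u-\hat v^0\|<\delta$, and hence $\sigma v^0_j>-\delta\|v^0\|$.

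The two matrices differ by a nonnegative multiple of $e_je_j^T$. Therefore, for some $t\in(0,1]$,
$$v_j=t\,v_j^0,\qquad v=v^0-(1-t)\,v_j^0\,f .$$
Here $f$ is the $j$-th column of the inverse matrix, normalized by $f_j=1$. The discrete maximum principle gives $0\le f\le1$. If $\sigma v^0_j<0$, then $\|v\|\ge(1-\delta\sqrt n)\|v^0\|\ge\frac23\|v^0\|$. In all cases $v\ne0$, because $y_J\ne0$, and

$$\sigma\hat v_j\ge-\tfrac32\delta . \tag{2.3}$$

Near the two end points, in neighborhoods independent of $\eta$, the field $v$ is single-valued and smooth. Solve
$$\dot x=\hat v(x)+2\delta\sigma e_j$$
forward from the initial point and backward from the final point, each time until $x_j$ has changed by $\eta$. By (2.3), $\sigma\dot x_j\ge\delta/2$, so both arcs have length $O(\eta)$. Their unit tangents are within $4\delta$ of $\hat v$.

Join their free ends by a segment. This segment tends to the original edge as $\eta\to0$, and $\tilde\varphi_j'$ vanishes on it. By stability it is a $\delta$-arc. ■

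### 2.2 Cascades

For a connected set $J\subset\Omega$ and $i\in J$, define the vector $H=H^{J,i}$ by
$$H_i=1,\qquad H=0\ \text{ outside }J,\qquad (AH)_l=0\ \text{ for }l\in J\setminus\{i\}.$$
On $J$ it is a positive multiple of $A_{JJ}^{-1}e_i$. It is thus the direction of the correction in mode $J$ when all slopes vanish and the residual at $i$ dominates. The mean value property gives

$$H_l^{J,i}\ge4^{-\ell}\qquad\text{if a path of $\ell$ edges in $J$ joins $i$ to $l$.} \tag{2.4}$$

The following scheme records which residuals dominate. Fix a set $\mathcal R\subset\Omega$ of *registers*, and let $V\subset\mathcal R$. A *ranking* on $V$ assigns to each $j\in V$ a nondecreasing step function $p_j:[0,\infty)\to\{1,\dots,L\}$. In a state $x\in\mathbb R^V$, node $j$ has the *rank* $p_j(|x_j|)$; at a jump both one-sided values count. Nodes outside $\mathcal R$ have rank $0$. There are two kinds of *moves*.

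- a) A *reset* of $i\in V$ takes $x_i\ne0$ to zero and changes nothing else. Its length is $|x_i|$ and its sign is $\operatorname{sgn}x_i$.
- b) A *push* by $i\in V$ uses a connected set $J\ni i$ with $J\cap\mathcal R\subset V$. It moves $x$ along a segment to
$$x-t\,\operatorname{sgn}(x_i)\,H^{J,i}|_V,\qquad0<t<|x_i| .$$
The smallest rank of $i$ on the segment must exceed the largest rank there of every other node of $J$.

A *cascade* on $V$ from $a$ to $a'$ with *gain* $g$ consists of a ranking and a finite sequence of moves from $e_a$ to $0$, in which the resets of $a'$ of one fixed sign have total length at least $g$. These resets are called *counted*. A cascade can be multiplied by any real $\mu\ne0$ if $p_j$ is replaced by $p_j(\cdot/|\mu|)$.

The key observation is that one additional register allows two gains to be multiplied, although both cascades use the same nodes. This reuse is in the spirit of BENNETT's recursive simulation [2].

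**Lemma 5** *Let cascades on $V$ from $a$ to $a'$ and from $a'$ to $a''$ have gains $g,g'>0$. Let $q\in\mathcal R\setminus V$ be joined to $a'$ by a path of $\ell$ edges with no register in its interior. Then there is a cascade on $V\cup\{q\}$ from $a$ to $a''$ with gain $\frac14\,16^{-\ell}gg'$.*

**Proof.** Let $J$ be the node set of the path.

In a first phase, run the first cascade with one change. Each counted reset of $a'$, say from the value $\xi$, is replaced by a push in $J$ that takes $x_{a'}$ to $\xi/2$, followed by a reset. If $\sigma$ is the sign of these resets, the phase ends in the state $-\sigma\mu e_q$, where $\mu\ge\frac12\,4^{-\ell}g$ by (2.4). Choose $\gamma>0$ smaller than all values $|x_i|$ that a node $i$ takes while it pushes in this phase.

In a second phase, repeat the following $Q$ times. Node $q$ pushes in $J$ with $t=\mu/(2Q)$. This takes $x_{a'}$ from $0$ to $\sigma\eta$, where $\eta:=tH_{a'}^{J,q}\ge4^{-\ell}t$. Then the second cascade, multiplied by $\sigma\eta$, is run. After the last repetition, $q$ is reset.

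The counted resets of $a''$ in this phase all have the same sign. Their total length is at least $Q\eta g'\ge\frac14\,16^{-\ell}gg'$. Take $Q$ so large that $|x_j|<\gamma$ for all $j\in V$ throughout the second phase.

It remains to give a ranking. Let $p_j,p_j'$ be the two given rankings, and let $L'$ bound the second one. Give $q$ the constant rank $L'+1$, and give $j\in V$ the rank
$$p_j'(|x_j|/\eta)\quad\text{for }|x_j|<\gamma,\qquad\quad p_j(|x_j|)+L'+1\quad\text{for }|x_j|>\gamma .$$
These functions are nondecreasing.

In the first phase, the rank of a pushing node has been raised by exactly $L'+1$, and the rank of any other old node by at most $L'+1$. So the old pushes remain allowed, and $a'$ outranks $q$ in the new ones. In the second phase, the nodes of $V$ have the ranks of the scaled second cascade, and $q$ outranks them all. ■

A first cascade with large gain is still needed. It comes from a recursive schedule resembling the paths of KLEE/MINTY [7].

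**Lemma 6** *There are absolute integer constants $w\ge1$ and $N_0\ge w+4$ with the following property. For large $N$ and $\Omega=\{1-N_0,\dots,N-N_0\}^2$, there is a set $\mathcal R$ of registers in the rows $\ge0$ and a cascade on $\mathcal R$ from $a_1:=(1,0)$ to $a_1$ with gain*

$$g\ge2^{\,2^M+4w+18},\qquad M=n/2-O(N). \tag{2.5}$$

*All its pushes use only nodes in the rows $>-w$.*

**Proof.** For integers $w\ge1$, $m\ge2$ and $a_i:=(i,0)$, put
$$J_i:=\{a_i\}\cup\{(i+k,j):0<k<m,\ |j|<w\}.$$
Let $l$ run through $1,3,\dots,2w-1$, put $\vartheta_l:=l\pi/(2w)$, and take $\kappa_l$ from (1.2). Separation of variables gives
$$H^{J_i,a_i}(i+k,j)=\frac1w\sum_l\frac{\sinh((m-k)\kappa_l)}{\sinh(m\kappa_l)}\cos(j\vartheta_l).$$
Denote the value for $j=0$ by $\beta_k>0$. Since $1/(e^\kappa-1)\ge1/\kappa-1/2$,
$$\liminf_{m\to\infty}\sum_{k=1}^{m-1}\beta_k\ \ge\ \frac1w\sum_l\frac1{e^{\kappa_l}-1}\ \ge\ \frac2\pi\sum_l\frac1l-\frac12 .$$
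Hence $w$ and $m$ can be fixed so that $\sum_k\beta_k>2$. Put $N_0:=m+w+4$.

The registers are the nodes $a_1,\dots,a_r$, the node $q_0:=(r,w)$, and all nodes $(i,j)\in\Omega$ with $i\ge2$ and $j\in\{w+2,w+4,\dots\}$. The constant $r\ge2$ is chosen below.

*The first cascade.* On $V=\{a_1,\dots,a_r\}$, give $a_i$ the constant rank $r+1-i$. Suppose that $a_i$ has a value $\xi\ne0$ and that $a_{i+1},\dots,a_r$ have the value zero. The procedure *clear $a_i$* is defined recursively.

For $i=r$ it is a reset. For $i<r$, node $a_i$ first pushes in $J_i$ with $t=|\xi|/2$ and is then reset. This gives the register $a_{i+k}$ the value $-\beta_k\xi/2$ for $1\le k\le\min(m-1,r-i)$. These registers are then cleared in order of decreasing index.

Let $T_j$ be the total length of the resets of $a_r$ when $a_{r-j}$ is cleared from the value $\pm1$. Then
$$T_0=1,\qquad T_j=\frac12\sum_{k=1}^{\min(j,m-1)}\beta_kT_{j-k}.$$
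All $T_j$ are positive and $\frac12\sum\beta_k>1$, so $T_j\to\infty$. Clearing $a_1$ is a cascade from $a_1$ to $a_r$ with gain $T_{r-1}/2$. Its mirror image is a cascade from $a_r$ to $a_1$.

Join the two by Lemma 5, using $q_0$ and the vertical path of $w$ edges. For a sufficiently large fixed $r$, this gives a cascade from $a_1$ to $a_1$ with gain $g_0\ge2^{4w+19}$.

*Repeated squaring.* There remain $M=n/2-O(N)$ registers $(i,j)$. Each is joined to $a_1$ by the path
$$(1,0)\to(1,j-1)\to(i,j-1)\to(i,j),$$
which has $i+j-1$ edges and no register in its interior. List these registers as $q_1,\dots,q_M$ by increasing path length. The lengths start at $w+3$ and skip no integer, so the $k$-th length is at most $w+k+2$.

For $k=1,\dots,M$, apply Lemma 5 to two copies of the current cascade and to $q_k$. The gains satisfy
$$\log_2g_k\ge2\log_2g_{k-1}-4(w+k)-10 .$$
By induction, $\log_2g_k\ge2^k+4(w+k)+18$. ■

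### 2.3 Closing the loop

**Theorem 7** *For every sufficiently large $N$ there are a nondecreasing $\varphi\in C^\infty(\mathbb R)$ and a vector $b$ such that (1.1) has a $\delta$-loop with*

$$\delta=2^{-2^{n/3}},\qquad n=N^2 . \tag{2.6}$$

*In particular, this tolerance is not safe.*

**Proof.** Take the cascade of Lemma 6, with gain $g$ and ranks $p_j\le L$. Put $p_j:=0$ outside $\mathcal R$.

*Step 1: a slow cycle.* In the row $-w-1$, name the nodes in the columns $-1,0,1,2,3$ as $z_1,d_1,o,d_2,z_2$, in this order. Let $z_0:=(1,-w-2)$. Let $\Gamma$ be the vertical path from $o$ to $a_1$, and let $B$ be the union of $\Gamma$ and all rows $>-w$.

Consider the states that vanish except for
$$x_{d_l}=X_l,\qquad x_{z_l}=4X_l-Y_l\quad(l=1,2),\qquad x_{z_0}=-X_1-X_2 .$$
The only node of $B$ adjacent to these five nodes is $o$, and their contributions cancel there. Thus

$$(Ax)_j=0\quad(j\in B),\qquad(Ax)_{d_l}=Y_l/4 . \tag{2.7}$$

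Let $(X_1,X_2,Y_1,Y_2)$ run through the quadrilateral
$$(0,0,-2,2)\to(1,0,-2,-2)\to(1,1,2,-2)\to(0,1,2,2)\to(0,0,-2,2).$$
On each side exactly one $X_l$ changes. It changes by $\pm1$, while $Y_l$ has the constant value $\mp2$. The vector of the three $z$-coordinates moves by $\sqrt{33}<6$ on each side, and its entries stay $\ge-2$.

*Step 2: a closed polygon.* The number $\theta:=H_{a_1}^{\Gamma\cup\{d_l\},d_l}$ does not depend on $l$, and $\theta\ge4^{-w-2}$. Divide each side into $1/\varepsilon$ equal pieces, where $1/\varepsilon$ is an integer. Replace each piece by the following path with the same end points.

First move by $\pm\varepsilon H^{\Gamma\cup\{d_l\},d_l}$; this edge will be called a push by $d_l$. It gives $a_1$ the value $\pm\theta\varepsilon$. Then run the cascade multiplied by $\pm\theta\varepsilon$, using the full vectors $H^{J,i}$ in the pushes. After every push, including the first, reset the displaced nodes of $B\setminus\mathcal R$ one at a time.

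This path has length at least $g\theta\varepsilon$. Superimpose on it the required change of the $z$-coordinates, in proportion to arc length. The unit direction of each edge is thereby altered by at most $6/(g\theta)$. Along the resulting closed polygon, (2.7) holds up to $O(\varepsilon)$.

*Step 3: a switched system.* Let $z_0,z_1,z_2$ be regular and all other nodes switchable, with

$$\varphi_j(\xi):=\begin{cases}\operatorname{sgn}(\xi)\,\tau^{\,L+1-p_j(|\xi|/(\theta\varepsilon))},&j\in B,\\ e^{\nu(\xi+3)},&j\in\{z_0,z_1,z_2\},\\ 0,&\text{otherwise.}\end{cases} \tag{2.8}$$

Here $0<\tau<1$ and $\nu>0$. The mode of an edge is $J\cup\{z_0,z_1,z_2\}$, where $J$ is the set used in the push, or the single node being reset. The parameters are chosen in the order $\tau,\varepsilon,\eta,\nu$, with $\eta$ introduced next.

The functions (2.8) on $B$ jump across zero at $\xi=0$. For this reason each reset is stopped at a small distance $\eta$ before zero. The coordinate keeps that value until it next takes part in a push, in cyclic order, and that push takes it to its original end value. For small $\eta$ this changes all directions arbitrarily little and preserves the rank conditions.

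Divide the three $z$-rows of (2.1) by their slopes and let $\nu\to\infty$. The correction then tends uniformly to the vector that equals $-A_{JJ}^{-1}y_J$ on $J$ and zero elsewhere. Given $\tau$, choose $\varepsilon$ and $\eta$ so small that $|(Ax)_j|\le\tau^{L+2}$ on $B$ along the polygon.

On a reset of $j$, the residual $y_j$ is nonzero and has the sign of $x_j$, because $|\varphi_j|\ge\tau^{L+1}$. So the limit correction has exactly the direction of the reset.

On a push by $i$, one has $y_J=y_i\,(e_i+O(\tau))$, and the sign of $y_i$ is opposite to the movement of $x_i$. For a register $i$ this follows from the rank condition and (2.8). For $i=d_l$ it follows from $y_i=\mp\frac12+O(\varepsilon)$ and $|y_j|\le2\tau$ on $B$. So the limit correction has the direction of the push up to $O(\tau)$, with a constant depending only on $n$.

With suitable parameters the polygon is therefore a $\delta_0$-loop, where by (2.5)
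$$\delta_0:=\frac7{g\theta}\le2^{-2^M}.$$

*Step 4: one smooth nonlinearity.* Since $M=n/2-O(N)$, one has $5^n\delta_0\le2^{-2^{n/3}}\le1/(3\sqrt n)$ for large $N$. So Lemma 4 can be applied until all nodes are regular. This yields smooth nondecreasing functions $\varphi_j$ and a $\delta$-loop with (2.6).

Let this loop lie in $(-\Lambda,\Lambda)^n$. Number the nodes from $1$ to $n$ and put $\bar x_j:=3\Lambda j$. Choose a smooth function $\varphi'\ge0$ with $\varphi'(\bar x_j+\xi)=\varphi_j'(\xi)$ for $|\xi|\le\Lambda$ and all $j$, and let $\varphi$ be a primitive. Then $\varphi(\bar x_j+\xi)=\varphi_j(\xi)+\gamma_j$ on these intervals, with constants $\gamma_j$.

For $b:=A\bar x+\gamma$ one has $F(\bar x+x)=Ax+(\varphi_j(x_j))_j$ near the loop. The translated loop is thus a $\delta$-loop of (1.1), and Lemma 2 completes the proof. ■

It remains to relate this result to the step control of [4]. Let $\omega_k$ be the smallest number with
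$$\|F'(x^k)^{-1}\big(F'(x^k+ts^k)-F'(x^k)\big)s^k\|\le\omega_k\,t\,\|s^k\|^2,\qquad t\in[0,1],$$
and put $h_k:=\omega_k\|s^k\|$. These are the quantities [4, (1.9), (1.12)], with the Jacobian in place of its formal approximation. The damping strategy, the accuracy matching condition and the natural monotonicity test of [4] then read

$$\begin{aligned}\text{a)}\quad&\lambda_k=\min\big(1,(1-\delta)/h_k\big),\\ \text{b)}\quad&\delta\le\tfrac16\lambda_kh_k,\\ \text{c)}\quad&\|F'(x^k)^{-1}F(x^{k+1})\|\le\|s^k\| .\end{aligned} \tag{2.9}$$

**Corollary 8** *For every sufficiently large $N$ there are a system (1.1) with smooth nondecreasing $\varphi$ and an infinite iteration (1.3) with tolerance (2.6) that satisfies (2.9) at every step and stays at a positive distance from $x^*$.*

**Proof.** Take $F$ from Theorem 7, and take $K$, $\rho$ and the rule for $s^k$ from Lemma 2. Add to $\varphi$ the nondecreasing function $\eta(\xi+\nu^{-1}\sin\nu\xi)$ with $\nu\ge1$. On $K$ this changes $F$ and $F'$ by $O(\eta)$, uniformly in $\nu$. Fix $\eta$ so small that the segments forming $K$ remain $\delta$-arcs. On $K$, both $\|v\|$ and $\|F'\|$ then lie between positive bounds independent of $\nu$.

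For $x^k\in K$ choose $j$ with $|s_j^k|\ge\|s^k\|/\sqrt n$. For some $t\le2\pi/(\nu|s_j^k|)$, the values $\cos\nu(x_j^k+ts_j^k)$ and $\cos\nu x_j^k$ differ by at least $1$. The $j$-th diagonal entry of the Jacobian then changes by at least $\eta-O(1/\nu)$. Hence $h_k\to\infty$ as $\nu\to\infty$, uniformly on $K$.

For large $\nu$, the choice (2.9.a) therefore gives $\lambda_k\|s^k\|\le\rho$ and $\lambda_kh_k=1-\delta$. So the iterates stay in $K$, and (2.9.b) holds. Finally, since $\|s^k\|=\|v(x^k)\|$, Taylor's formula yields
$$\|F'(x^k)^{-1}F(x^{k+1})\|\le\big(1-\lambda_k(1-\delta)+\tfrac12\lambda_k^2h_k\big)\|s^k\|<\|s^k\| .\qquad\blacksquare$$

**Remark.** The lower bounds concern what the criterion (1.3.b) alone can guarantee. They do not assert that a particular linear solver produces the errors used here. Corollary 8 refers to the theoretical quantities $h_k$, not to their computational estimates. It is not decided here whether, on each fixed grid, some positive tolerance is safe for all nondecreasing $\varphi$ and all $b$. If such a tolerance exists, Theorem 7 shows that it is at most doubly exponentially small in $n$.
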